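# Stability boosting and the price of uniform stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Kutin and Niyogi asked whether ensemble procedures can boost the stability of a learning algorithm, possibly at some cost in accuracy. We determine the exact asymptotic cost of boosting almost-everywhere stability to uniform stability when the distribution is unknown.

Suppose that, under every distribution, resampling one of $m$ examples moves the predictions by at most $\lambda/m$, except with probability $\delta$. We want an algorithm that uses $\rho m$ examples and has uniform stability $O(1/m)$. If $e^{-o(m)}\le\delta=o(1/m)$, the unavoidable increase in error is, in the worst case,

$$\min\Big\{\frac12,\ \lambda\int_0^1\min\Big\{1-e^{-t/\rho},\frac12\Big\}\,dt\Big\}.$$

For $\rho\ge1/\ln2$ and $\delta=O(1/m^2)$, ordinary bagging attains the second expression. Bagging is therefore an optimal stability booster, including the constant.

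Outside this range of $\delta$ the answer changes. The cost is $0$ when $\delta$ is exponentially small and $\rho>1$, and it is $1/2$ when $\delta\ge2/m$.

## 1 Introduction

One aim of learning theory is to explain generalization through the behavior of an algorithm, without measuring the size of its hypothesis space. The strongest results of this kind assume uniform stability, which limits the effect of every change to every training set. Bousquet and Elisseeff [5] derived exponential bounds from this assumption, and their bounds have been sharpened several times [10, 6, 15].

Kutin and Niyogi [13] proposed asking only that most changes to most training sets have a small effect. They closed with the question of *stability boosting*: can an ensemble procedure improve stability, and so generalization, perhaps by giving up some accuracy? This also asks how much their relaxation gains. If almost-everywhere stability can be boosted to uniform stability for free, then the two notions permit the same learning.

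We answer this question at the rate $1/m$ studied in [5, 13]. Let $\mathcal A$ use $m$ examples and have weak hypothesis stability $(\lambda/m,\delta)$ under every distribution. We compare it with all algorithms that use $\rho m$ examples and have uniform stability $O(1/m)$. The *price* of uniform stability is the worst-case increase in expected error. Put

$$\Phi(\rho)=\int_0^1\min\Big\{1-e^{-t/\rho},\frac12\Big\}\,dt=\begin{cases}1-\rho\,(1-e^{-1/\rho}), & \rho\ge 1/\ln2,\\ \frac12\big(1-\rho\,(1-\ln2)\big), & \rho\le1/\ln2.\end{cases}$$

The main result, Theorem 6.1, gives the following values.

| Failure probability | Price |
|---|---|
| $\delta=e^{-\Omega(m)}$, with $\rho>1$ | $0$ |
| $e^{-o(m)}\le\delta=o(1/m)$ | $\min\{1/2,\ \lambda\Phi(\rho)\}$ |
| $\delta\ge2/m$ | $1/2$ |

The middle row is the substance of the paper. The quantity $1-\rho(1-e^{-1/\rho})$ is the limiting fraction of repeats among $m$ draws from $\rho m$ examples. We show that Breiman's bagging [7] produces uniform stability and loses at most $\lambda/m$ for each repeat. This loss looks like an artifact of resampling. However, for $\rho\ge1/\ln2$ it is forced on every uniformly stable algorithm, even one with a full description of $\mathcal A$ and unlimited running time.

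Earlier work on ensembles gives guarantees of other kinds. Averaging any algorithm over subsamples of size $m$ from $n$ examples gives uniform stability $m/n$ (compare Poggio et al. [16]), so this route needs about $m^2$ examples to reach $O(1/m)$. Elisseeff, Evgeniou and Pontil [9] bound the stability of a bagged algorithm by the corresponding stability of the base algorithm. Soloff, Barber and Willett [17] assume only bounded outputs and obtain stability of order $n^{-1/2}$, averaged over the deleted example. Barber and Samworth [1] treat more general perturbations. For a known product distribution on a grid, the dimension reduction of Chakrabarty et al. [8] shows that a function that is nearly Lipschitz on most lines is close to a Lipschitz function, but that function may depend on the distribution. To our knowledge, neither bound in the middle row was known.

Section 3 defines the price and gives two examples. Section 4 constructs the boosters. Section 5 constructs a learner that resists boosting. Section 6 combines these results and exhibits an exponential gap between the two notions of stability. Section 7 lists what remains open.

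## 2 Preliminaries

Let $X$ be a countable space of instances, and let $Z=X\times\{0,1\}$. Countability only spares us remarks on measurability. No upper bound depends on the size of $X$.

**Definition 2.1** A *hypothesis* is a function $h:X\to[0,1]$. Its *cost* on $z=(x,y)$ is $c(h,z)=|h(x)-y|$. Its *error* under a distribution $D$ on $Z$ is $\mathrm{Err}_D(h)=\mathbf E_{z\sim D}\,c(h,z)$.

**Definition 2.2** A *learning algorithm* $\mathcal A$ on $m$ examples maps $S\in Z^m$ to a hypothesis $f_S$. We write $\mathrm{Err}_D(\mathcal A)=\mathbf E_{S\sim D^m}\mathrm{Err}_D(f_S)$.

Throughout, $\mathcal A$ is a symmetric algorithm on $m\ge2$ examples. The letter $\mathcal B$ denotes an algorithm on $n\ge2$ examples, with output $g_S$. We do not require $\mathcal B$ to be symmetric. Averaging over permutations would make it so without harming its error or its uniform stability.

**Note 2.3** The cost is affine in $h(x)$ with slope $\pm1$. Hence $|c(h,z)-c(h',z)|=|h(x)-h'(x)|$, and

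$$|\mathrm{Err}_D(\mathcal A)-\mathrm{Err}_D(\mathcal B)|\le\sup_x\big|\mathbf E_{S\sim D^m}f_S(x)-\mathbf E_{S\sim D^n}g_S(x)\big|.$$

**Note 2.4** We write $S^{i,u}$ for $S$ with its $i$th entry replaced by $u$, and $S_I$ for the entries with indices in $I$. The empirical distribution of $S$ is $\widehat S$.

### 2.1 Two inequalities

We use two standard facts [4]. In both, $V$ is a bounded function of $S\sim D^m$, and $u\sim D$ is independent of $S$.

**Fact 2.5 (McDiarmid)** *If changing one entry always changes $V$ by at most $1$, then $\Pr(V\le\mathbf EV-a)\le e^{-2a^2/m}$ for $a>0$.*

**Fact 2.6 (Efron–Stein)** $\mathrm{Var}\,V\le\frac12\sum_{i}\mathbf E\,(V(S)-V(S^{i,u}))^2$.

## 3 Notions of stability

### 3.1 Uniform and almost-everywhere stability

**Definition 3.1 ([5])** An algorithm $\mathcal B$ has *uniform stability* $\gamma$ if $|g_S(x)-g_{S^{i,u}}(x)|\le\gamma$ for all $S,i,u,x$.

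**Theorem 3.2 ([5], in the form given in [13])** *If $\mathcal B$ has uniform stability $\gamma$, then for every $D$ and every $\tau>0$,*

$$\Pr\big(|\mathrm{Err}_D(g_S)-\mathrm{Err}_{\widehat S}(g_S)|>\tau+\gamma\big)\le2\exp\Big(-\frac{\tau^2n}{2(n\gamma+1)^2}\Big).$$

**Definition 3.3 ([13])** An algorithm $\mathcal A$ has *weak hypothesis stability* $(\beta,\delta)$ under $D$ if

$$\Pr_{S\sim D^m,\,u\sim D}\Big(\sup_x|f_S(x)-f_{S^{i,u}}(x)|>\beta\Big)\le\delta.$$

We call $\mathcal A$ simply *$(\beta,\delta)$-stable* if this holds under every $D$.

**Remark 3.4** Kutin and Niyogi also study CV stability, which asks that $|c(f_S,u)-c(f_{S^{i,u}},u)|\le\beta$ except with probability $\delta$. It follows from their training stability, which in turn follows from weak hypothesis stability. If CV stability holds under every distribution, then for every $D$ and every fixed $x$,

$$\Pr\big(|f_S(x)-f_{S^{i,u}}(x)|>2\beta\big)\le8m\delta.$$

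To see this, let $z=(x,0)$, and mix $D$ with a point mass at $z$ of weight $1/m$. With probability at least $1/(4m)$, the training set comes from $D$ and the replacement comes from the point mass. So for $S\sim D^m$, the value $f_S(x)$ is within $\beta$ of $f_{S^{i,z}}(x)$ except with probability $4m\delta$. The same is true of $f_{S^{i,u}}(x)$.

The proofs of Theorems 4.3 and 4.6 treat one $x$ at a time. They therefore apply to CV-stable and training-stable algorithms, with parameters $(2\beta,8m\delta)$.

### 3.2 The price of uniform stability

**Definition 3.5** Fix $\lambda,\rho>0$ and a sequence $\delta=\delta(m)$. Call $\varepsilon\ge0$ *achievable* if there is a constant $C$ such that the following holds for all large $m$. For every $X$ and every $(\lambda/m,\delta)$-stable $\mathcal A$ on $m$ examples, there is an algorithm $\mathcal B$ on $\lfloor\rho m\rfloor$ examples, with uniform stability $C/m$, such that

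$$\mathrm{Err}_D(\mathcal B)\le\mathrm{Err}_D(\mathcal A)+\varepsilon\quad\text{for every }D.$$

The *price* $\pi(\lambda,\rho,\delta)$ is the infimum of the achievable $\varepsilon$.

The constant hypothesis $1/2$ shows that $\pi\le1/2$. For large $\delta$, nothing better is possible.

**Example 3.6** An instance is a pair $(j,v)$, where $j\in\{1,\dots,m^3\}$ and $v$ is either blank or a binary string of length $m^3$. The algorithm $\mathcal A$ finds the lexicographically least string in its training set and predicts the $j$th bit of that string. If it finds no string, it predicts $1/2$. The output changes only if the removed or the inserted example carries the unique least string among all $m+1$ examples. So $\mathcal A$ is $(0,2/m)$-stable.

For a string $v$, let $D_v$ choose $j$ uniformly, attach $v$ with probability $m^{-1/2}$, and give the label $v_j$. Then $\mathrm{Err}_{D_v}(\mathcal A)\le e^{-\sqrt m}$.

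Now let $\mathcal B$ have uniform stability $\gamma$. Draw a uniform $v$, a training set, and a test example with index $j$. Repeat the experiment with bit $j$ of $v$ flipped and all other random choices unchanged. Both experiments have the same law. Suppose that the test instance is blank and that $j$ does not occur in training. Then the test instances agree, the test labels are opposite, and the training sets differ only at examples carrying the string. Adding the two costs shows that, for some $v$,

$$2\,\mathrm{Err}_{D_v}(\mathcal B)\ge1-\gamma nm^{-1/2}-m^{-1/2}-nm^{-3}.$$

The right side tends to $1$ if $n=O(m)$ and $\gamma=O(1/m)$.

The next example shows that the method of resampling matters.

**Example 3.7** Fix a set $K$ of $n\ge m$ examples. Let $f_S\equiv1$ if $S$ consists of $m$ distinct members of $K$, and let $f_S\equiv0$ otherwise. By Maclaurin's inequality, the first case is most likely under the uniform distribution on $K$, where its probability is at most $e^{-m(m-1)/(2n)}$. So this algorithm is $(0,e^{-\Omega(m)})$-stable when $n=O(m)$.

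Average it over all subsamples of size $m$ drawn *without* replacement from $n$ examples. The average is $1$ on the training set $K$, and $1-m/n$ once one example is replaced by a point outside $K$. Thus subsampling gives only the trivial uniform stability $m/n$.

## 4 Stability boosting

This section proves the upper bounds. We fix an instance $x$ and write

$$\varphi(T)=f_T(x),\qquad F(D)=\mathbf E_{T\sim D^m}\,\varphi(T).$$

The *bagged* version of $\mathcal A$ takes $S\in Z^n$ and averages $f_T$ over $m$ draws from $S$ with replacement. Its prediction at $x$ is $F(\widehat S)$. The analysis has two steps.

1. Lemma 4.1: stability controls the derivative of $F$ along any segment of distributions.
2. Lemma 4.2: along the segment from $D$ to $\widehat S$, only repeated examples contribute to the expected derivative.

Put $w(t)=\min\{6m,\ 1/(t(1-t))\}$.

**Lemma 4.1** *Let $\mathcal A$ be $(\beta,\delta)$-stable, and let $D_t=(1-t)D+tQ$. Draw $T\sim D_t^{m-1}$, $z\sim D$ and $q\sim Q$ independently, and put $\Delta=\varphi(T,q)-\varphi(T,z)$. Then*

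$$\frac{d}{dt}F(D_t)=m\,\mathbf E\Delta,\qquad\Pr(|\Delta|>\beta)\le\delta\,w(t).$$

**Proof:** The identity follows from the product rule and the symmetry of $\varphi$.

As measures, $D_t\times D_t\ge t(1-t)\,D\times Q$. So stability under $D_t$ bounds the probability by $\delta/(t(1-t))$. For $1/m\le t\le1-1/m$, this is at most $2m\delta$.

For $t<1/m$, we have $D_t\le(1-1/m)^{-1}D_{1/m}$, and hence $D_t^{m-1}\le e\,D_{1/m}^{m-1}$. The probability is then at most $2em\delta\le6m\delta$. The case $t>1-1/m$ is symmetric. ∎

**Lemma 4.2** *Let $\mathcal A$ be $(\beta,\delta)$-stable, and let $G(t)=\mathbf E_{S\sim D^n}F\big((1-t)D+t\widehat S\big)$. Then*

$$|G'(t)|\le m\beta\big(1-(1-t/n)^{m-1}\big)+m\delta\,w(t).$$

**Proof:** Write $S=(z_1,\dots,z_n)$, and apply Lemma 4.1 with $Q=\widehat S$. Generate each entry of $T$ as a fresh draw from $D$ with probability $1-t$, and otherwise as an entry of $S$ with a uniform index. Let $q=z_J$ for an independent uniform index $J$.

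Let $U$ be the event that the index $J$ was used in generating $T$. Then $\Pr(U)=1-(1-t/n)^{m-1}$. Condition on any choice of indices for which $U$ fails. Both $z_J$ and $z$ then have law $D$ and are independent of $T$, so $\Delta$ has mean zero. Therefore

$$|G'(t)|=m\,|\mathbf E(\Delta\mathbf 1_U)|\le m\beta\Pr(U)+m\Pr(|\Delta|>\beta).$$

Lemma 4.1 bounds the last probability for each fixed $S$. ∎

**Theorem 4.3** *Let $\mathcal A$ be $(\beta,\delta)$-stable, and let $\mathcal B$ be its bagged version on $n$ examples. Then $\mathcal B$ has uniform stability $\frac{2m}{n}(\beta+6m\delta)$. Moreover, for every $D$,*

$$|\mathrm{Err}_D(\mathcal B)-\mathrm{Err}_D(\mathcal A)|\le\beta\Big(m-n\big(1-(1-1/n)^m\big)\Big)+m\delta\,(12+2\ln m).$$

**Proof:** Let $P$ be the empirical distribution of $S$ with its $i$th entry removed. The empirical distributions of $S$ and $S^{i,u}$ both have the form $(1-1/n)P+(1/n)Q$. By Lemma 4.1, both values of $F$ are within $\frac mn(\beta+6m\delta)$ of $F(P)$. This proves uniform stability.

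The mean predictions of $\mathcal A$ and $\mathcal B$ at $x$ are $G(0)$ and $G(1)$. Integrate Lemma 4.2, using $\int_0^1w\le12+2\ln m$, and apply Note 2.3. ∎

**Remark 4.4** The factor multiplying $\beta$ is the expected number of repeats in a bag, which is at most $m^2/(2n)$. The role of repeats in the $m$-out-of-$n$ bootstrap is familiar from Bickel, Götze and van Zwet [2].

Take $\beta=\lambda/m$, $\delta=O(1/m^2)$ and $n=\lfloor\rho m\rfloor$. The bagged algorithm has uniform stability $O(1/m)$, so Theorem 3.2 gives it exponential generalization bounds, although $\delta$ is only polynomially small. Its error changes by at most $\lambda\big(1-\rho(1-e^{-1/\rho})\big)+o(1)$.

### 4.1 Larger failure probabilities and smaller samples

We next modify bagging to cover every $\delta=o(1/m)$ and to reach $\Phi(\rho)$ for every $\rho$. In this subsection, $\beta=\lambda/m$ and $\delta=o(1/m)$. Each $o(1)$ term depends only on $\lambda$, $\rho$ and the sequence $\delta$. In particular, it is uniform over algorithms, instances and distributions.

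**Lemma 4.5** *If $\mathcal A$ is $(\lambda/m,\delta)$-stable, then for all $D,Q$ and $0\le\tau\le1/2$,*

$$|F((1-\tau)D+\tau Q)-F(D)|\le2\lambda\tau+o(1).$$

**Proof:** We follow a median of $\varphi$ along the segment. Assume $m\delta\le1/20$.

Let $M$ be a median of $\varphi$ under some law $P^m$, and let $a>0$. Clip $\varphi$ to $[M,M+a]$. By Fact 2.6, the clipped function has variance at most $m(\beta^2+\delta a^2)/2$. Its variance is also at least $\frac12a^2\Pr(\varphi\ge M+a)$. Hence

$$\Pr(\varphi\ge M+a)\le m\beta^2/a^2+m\delta,$$

and the same bound holds for the lower tail. Integrating over $0<a\le1$ gives $|F(P)-M|\le2\beta\sqrt m+m\delta=o(1)$. From now on take $a=5\beta\sqrt m$, so that each tail has probability at most $1/10$.

Let $J=\lceil\log_2m\rceil$, $t_0=0$, and $t_j=2^{j-J}\tau$ for $1\le j\le J$. The integral of $w$ over each $[t_{j-1},t_j]$ is at most $6$. Let $M_j$ be a median of $\varphi$ under $D_{t_j}^m$.

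Suppose that $|M_j-M_{j-1}|=2a+R$ with $R>0$. Clip $\varphi$ to the interval of length $R$ that lies between the two medians, at distance $a$ from each. The means of the clipped function at $t_{j-1}$ and $t_j$ differ by at least $0.8R$. Its increments are at most $\min\{|\Delta|,R\}$, so Lemma 4.1, applied to the clipped function, gives

$$0.8R\le\lambda(t_j-t_{j-1})+6m\delta R.$$

Thus $R\le2\lambda(t_j-t_{j-1})$. Summing over $j$ gives $|M_J-M_0|\le2\lambda\tau+2aJ$, and $aJ=o(1)$. ∎

**Theorem 4.6** *Let $\delta=o(1/m)$, and let $\mathcal A$ be $(\lambda/m,\delta)$-stable. There is an algorithm $\mathcal B$ on $n=\lfloor\rho m\rfloor$ examples, with uniform stability $(2+4\lambda)/n$, such that for every $D$,*

$$|\mathrm{Err}_D(\mathcal B)-\mathrm{Err}_D(\mathcal A)|\le\lambda\Phi(\rho)+o(1).$$

**Proof:** Put $\tau_0=\max\{m\delta,1/m\}$. Along any segment, Lemma 4.5 shows that $F$ changes by $o(1)$ on $[0,\tau_0]$ and on $[1-\tau_0,1]$. Between these intervals,

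$$m\delta\int_{\tau_0}^{1-\tau_0}w\le2\tau_0\ln(1/\tau_0)=o(1).$$

So when we integrate Lemma 4.1 or Lemma 4.2, we may drop the term containing $w$ at a cost of $o(1)$.

Let $s=\min\{1,\rho\ln2\}$. Lemma 4.2 gives

$$\big|\mathbf E_SF(s\widehat S+(1-s)D)-F(D)\big|\le\lambda\int_0^s(1-e^{-t/\rho})\,dt+o(1).\tag{1}$$

We also claim that, for all distributions $P,Q,Q'$,

$$|F(sP+(1-s)Q)-F(sP+(1-s)Q')|\le\lambda(1-s)+o(1).\tag{2}$$

This is trivial if $s=1$. Otherwise apply Lemma 4.1 to the segment joining the two mixtures. The contributions of $P$ cancel, leaving $\mathbf E\Delta=(1-s)\,\mathbf E(\varphi(T,q')-\varphi(T,q))$ with $(q,q')\sim Q\times Q'$. The law of this pair is at most $(1-s)^{-2}$ times the law of the pair in Lemma 4.1. So the derivative has absolute value at most $\lambda(1-s)+m\delta w(t)/(1-s)$, which proves (2).

Let $H(P)$ be the average of the supremum and the infimum of $F(sP+(1-s)Q)$ over all $Q$. For $s=1$, the value $H(\widehat S)$ is the bagged prediction. By (2), $H(\widehat S)$ is within $\lambda(1-s)/2+o(1)$ of $F(s\widehat S+(1-s)D)$. Together with (1), this gives

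$$|\mathbf E_SH(\widehat S)-F(D)|\le\lambda\Phi(\rho)+o(1).\tag{3}$$

It remains to enforce uniform stability. Put $A=2+4\lambda$ and

$$g_S(x)=\min\Big\{1,\ \min_{\emptyset\ne I\subseteq\{1,\dots,n\}}\Big(H(\widehat{S_I})+A\,\frac{n-|I|}{n}\Big)\Big\}.$$

If $g_S(x)<1$, a minimizing set $I$ has more than $n/2$ elements. Using the nonempty set $I\setminus\{i\}$ then shows that $g_{S^{i,u}}(x)\le g_S(x)+A/n$. This inequality is trivial if $g_S(x)=1$. So the uniform stability is $A/n$.

Taking all indices gives $g_S(x)\le H(\widehat S)$. Conversely, let $\tau=1-|I|/n$. If $\tau>1/2$, the penalty alone exceeds $1$. If $\tau\le1/2$, then for each $Q$ the distributions $s\widehat S+(1-s)Q$ and $s\widehat{S_I}+(1-s)Q$ have a common part of mass $1-s\tau$. Two applications of Lemma 4.5 give $H(\widehat{S_I})\ge H(\widehat S)-4\lambda\tau-o(1)$. Hence $g_S(x)=H(\widehat S)+o(1)$, and (3) and Note 2.3 finish the proof. ∎

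### 4.2 Exponentially small failure probabilities

When $\delta$ is very small, the booster can reproduce the output of $\mathcal A$ exactly. The construction adapts an idea from private black-box evaluation, due to Kohli and Laskowski [12] and Linder et al. [14]: optimize over subsets of the data on which the function is well behaved.

**Theorem 4.7** *Given $\mathcal A$, $\beta\ge0$ and an integer $r\ge1$, there is an algorithm $\mathcal B$ on $n=m+r$ examples, with uniform stability $2\beta+1/r$, that has the following property. If $\mathcal A$ has weak hypothesis stability $(\beta,\delta)$ under $D$, then*

$$\Pr_{S\sim D^n}\big(g_S\ne f_{(z_1,\dots,z_m)}\big)\le mr\binom nr\delta.$$

**Proof:** Fix $x$. Call a set $I$ of at least $m$ indices *calm* if $|\varphi(S_T)-\varphi(S_{T'})|\le\beta$ whenever $T,T'\subseteq I$ have $m$ elements and share $m-1$ of them. Let $T(I)$ be the first $m$ indices in $I$. Put $A=\max\{\beta,1/r\}$ and

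$$g_S(x)=\min\Big\{1,\ \min_{I\text{ calm}}\big(\varphi(S_{T(I)})+A\,(n-|I|)\big)\Big\}.$$

If $g_S(x)<1$, a minimizing set $I$ has more than $m$ elements. The set $I\setminus\{i\}$ is then calm for $S^{i,u}$, and $T(I\setminus\{i\})$ differs from $T(I)$ by at most one exchange inside $I$. Hence $g_{S^{i,u}}(x)\le g_S(x)+\beta+A$, which proves uniform stability.

Suppose that the full index set is calm. Removing one index changes $\varphi(S_{T(I)})$ by at most $\beta\le A$, so the full set is a minimizer and $g_S(x)=\varphi(z_1,\dots,z_m)$. There are at most $mr\binom nr$ pairs $T,T'$. Each of them violates the calmness condition at some $x$ with probability at most $\delta$. ∎

This theorem needs stability only under the distribution at hand, and $\mathcal B$ does not need to know that distribution.

## 5 A stable learner that resists boosting

We hide the labels behind a key that can be recovered only from a collision among several examples. Changing the few colliding examples can flip a test label, so a uniformly stable algorithm cannot use the key. Under any fixed distribution, however, either collisions are reliably present or the sample contains many repeated or inconsistent examples. Our learner counts the latter and lowers its confidence gradually.

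The key is distributed by the secret-sharing scheme of Ito, Saito and Nishizeki [11]. The contrast between changing a sample and changing a distribution is related to the separation of adaptive from oblivious adversaries that Blanc and Valiant [3] obtain from support-size estimation.

### 5.1 The construction

Fix integers $\kappa,b\ge1$ and a number $0<\eta\le1/4$. Put $k=\kappa+1$ and $N=\kappa b$. Let $\Omega$ be a set of *positions*, divided into $b$ buckets of $m^3$ positions each. A set $W\subseteq\Omega$ is *sparse* if it has at most $\kappa$ positions in each bucket. A sparse set has at most $N$ elements.

A *key* $\sigma$ assigns a vector $\sigma_W\in\mathbb F_2^\Omega$ to each sparse set $W$. It determines a labeling and a set of instances:

$$\ell_\sigma=\sum_W\sigma_W\in\mathbb F_2^\Omega,\qquad x_\sigma(p)=\big(p,(\sigma_W)_{W\not\ni p}\big),\qquad X_\sigma=\{x_\sigma(p):p\in\Omega\}.$$

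Let $X=\bigcup_\sigma X_\sigma$. Let $D_\sigma$ be the law of $(x_\sigma(p),\ell_\sigma(p))$ for a uniform position $p$.

**Observation 5.1** *If $\sigma\ne\sigma'$, the positions of the instances in $X_\sigma\cap X_{\sigma'}$ form a sparse set.*

Indeed, these positions lie in every $W$ with $\sigma_W\ne\sigma'_W$. We say that $k$ instances *witness* $\sigma$ if they belong to $X_\sigma$ and have distinct positions in one bucket. By Observation 5.1, they witness no other key.

The *deficiency* $d_\sigma(S)$ is $m$ minus the number of distinct instances of $X_\sigma$ in $S$. Replacing one example changes it by at most $1$. Define

$$\psi(t)=\min\Big\{1-(1-t/N)^{m-1},\ \frac12\Big\},\qquad\Psi(s)=m\int_0^s\psi(t)\,dt,\qquad\theta=\Psi(1-2\eta).$$

For the rest of this section, assume that $\eta\theta\ge2k$ and $0<\beta\le1/(2\theta)$. For an instance $x$ with position $p$, put

$$h_{\sigma,S}(x)=\frac12+\beta\,\max\{\theta-d_\sigma(S),0\}\,\big(2\ell_\sigma(p)-1\big).$$

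Among the keys witnessed in $S$, the algorithm $\mathcal A$ selects a key $\sigma$ of least deficiency, breaking ties by a fixed order. It outputs $h_{\sigma,S}$. If no key is witnessed, it outputs the constant $1/2$. This algorithm is symmetric.

### 5.2 Stability under every distribution

Fix an arbitrary distribution $D$ on $Z$. Call a key $\sigma$ *strong* if $\mathbf E\,d_\sigma(S)<\Psi(1-\eta)$.

**Lemma 5.2** *At most one key is strong. If $\sigma$ is strong and $W$ is sparse, then the instances $x_\sigma(p)$ with $p\notin W$ have total probability greater than $\eta$.*

**Proof:** Consider a set of at most $N$ instances with total probability $s$. By concavity of $q\mapsto1-(1-q)^m$, the expected number of distinct members of this set in $S$ is at most $N(1-(1-s/N)^m)$. So the expected number of draws that repeat an earlier member is at least

$$ms-N\big(1-(1-s/N)^m\big)=m\int_0^s\big(1-(1-t/N)^{m-1}\big)\,dt\ge\Psi(s).\tag{4}$$

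For $\sigma\ne\sigma'$, apply (4) to $X_\sigma\cap X_{\sigma'}$. A repeat in this set counts toward both deficiencies, and a draw outside it counts toward at least one. Since $\psi\le1/2$,

$$\mathbf E\,d_\sigma+\mathbf E\,d_{\sigma'}\ge2\Psi(s)+m(1-s)\ge2\Psi(1).$$

Thus the two keys cannot both be strong.

Next let $s$ and $v$ be the probabilities of the parts of $X_\sigma$ with positions inside and outside $W$. By (4),

$$\mathbf E\,d_\sigma\ge\Psi(s)+m(1-s-v)\ge\Psi(1-v).$$

If $\sigma$ is strong, this forces $v>\eta$. ∎

**Lemma 5.3** *The probability that some witnessed key is not strong and has deficiency less than $\theta$ is at most*

$$\delta_1=m^k\exp\big(-\eta^2\theta^2/(2m)\big).$$

**Proof:** Since $\psi$ is nondecreasing, $\Psi(1-\eta)\ge\theta+m\eta\,\psi(1-2\eta)\ge(1+\eta)\theta$.

Fix a set $I$ of $k$ indices and condition on $S_I$. Suppose that $S_I$ witnesses a key $\sigma$ that is not strong. Form $S'$ by redrawing the entries in $I$. Conditionally on $S_I$, the key $\sigma$ is fixed and $S'$ has law $D^m$. If $d_\sigma(S)<\theta$, then

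$$d_\sigma(S')<\theta+k\le\mathbf E\,d_\sigma(S')-\eta\theta/2.$$

Apply Fact 2.5, and sum over the at most $m^k$ sets $I$. ∎

**Lemma 5.4** *The probability that a strong key is not witnessed is at most*

$$\delta_2=2\exp\big(-b\,\alpha^k/2\big),\qquad\text{where }\alpha=1-e^{-m\eta/(4kb)}.$$

**Proof:** Let $\sigma$ be strong, and give each position $p$ the probability of the instance $x_\sigma(p)$ as its mass. For a bucket $B$, let $v_B$ be the mass remaining after its $\kappa$ heaviest positions are removed. By Lemma 5.2, $\sum_Bv_B>\eta$. Keep only the buckets with $v_B\ge\eta/(2b)$. They contribute at least $\eta/2$ to this sum. For each of them, put $j_B=\lfloor2bv_B/\eta\rfloor\ge bv_B/\eta$. Then $\sum_Bj_B\ge b/2$.

Suppose first that the sample size is Poisson with mean $m/2$. Divide the draws from $X_\sigma$ in bucket $B$ at random into $kj_B$ batches, and group these into $j_B$ trials of $k$ batches each. All batches in all buckets are independent.

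As long as a trial has seen at most $\kappa$ positions, the unseen positions in its bucket have mass at least $v_B$. Its next batch therefore contains a new position with probability at least

$$1-e^{-mv_B/(2kj_B)}\ge\alpha.$$

So each trial witnesses $\sigma$ with probability at least $\alpha^k$, and all trials fail with probability at most $e^{-b\alpha^k/2}$.

The probability of having no witness is nonincreasing in the sample size, and the Poisson size is at most $m$ with probability at least $1/2$. Passing to exactly $m$ examples therefore costs at most a factor of $2$. ∎

### 5.3 Comparison with uniformly stable algorithms

**Theorem 5.5** *Let $\delta_0=2(\delta_1+\delta_2)$. The algorithm $\mathcal A$ is $(\beta,\delta_0)$-stable, and for every key $\sigma$,*

$$\mathrm{Err}_{D_\sigma}(\mathcal A)\le\frac12-\beta\theta+\delta_0+\frac1m.$$

*If $\mathcal B$ uses $n\le m^2$ examples and has uniform stability $\gamma$, then for some key $\sigma$,*

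$$\mathrm{Err}_{D_\sigma}(\mathcal B)\ge\frac12-\frac{\gamma n}{2}\Pr\big(\mathrm{Bin}(n,1/b)\ge\kappa\big)-\frac1{2m}.$$

**Proof:** Fix $D$. Put $h_S=h_{\sigma,S}$ if there is a strong key $\sigma$, and $h_S\equiv1/2$ otherwise. The map $S\mapsto h_S$ has uniform stability $\beta$. By Lemmas 5.2–5.4, we have $f_S=h_S$ except with probability $\delta_1+\delta_2$. Applying this to $S$ and to $S^{i,u}$ proves stability.

Under $D_\sigma$, we have $\mathbf E\,d_\sigma\le m^2/|\Omega|\le1/m<\theta$. So $\sigma$ is strong, and $d_\sigma(S)=0$ except with probability $1/m$. When $d_\sigma(S)=0$, the hypothesis $h_{\sigma,S}$ has error $1/2-\beta\theta$. This proves the first bound.

For the second, draw a uniform key $\sigma$ and independent uniform positions $p_0,\dots,p_n$. The position $p_0$ gives the test example, and the others give the training set. Call an index $i\ge1$ *crowded* if at least $\kappa$ of the other $n$ draws fall in the bucket of $p_i$. This has probability $\Pr(\mathrm{Bin}(n,1/b)\ge\kappa)$. The set

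$$W=\{p_0\}\cup\{p_i:i\ge1\text{ is not crowded}\}$$

is sparse. Form $\sigma'$ from $\sigma$ by flipping the single bit $\sigma_W(p_0)$. Given the positions, $\sigma'$ is again uniform, so the experiments with $\sigma$ and $\sigma'$ have the same law.

Instances with positions in $W$ do not contain $\sigma_W$, so they are unchanged. The labeling changes only at $p_0$. Except with probability $n/|\Omega|\le1/m$, the position $p_0$ does not occur in training. In that case the two experiments have the same test instance and opposite test labels, and their training sets differ only at crowded indices. The two costs of $\mathcal B$ then add up to at least $1$ minus $\gamma$ times the number of crowded indices. Taking expectations bounds the average of $\mathrm{Err}_{D_\sigma}(\mathcal B)$ over $\sigma$ from below, as required. ∎

## 6 The price of uniform stability

The upper and lower bounds now meet.

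**Theorem 6.1** *Fix $\lambda,\rho>0$.*

1. *If $\delta\le e^{-Km}$ for a constant $K>0$, and $\rho>1$, then $\pi(\lambda,\rho,\delta)=0$.*
2. *If $\ln(1/\delta)=o(m)$ and $\delta=o(1/m)$, then*
$$\pi(\lambda,\rho,\delta)=\min\{1/2,\ \lambda\Phi(\rho)\}.$$
*If also $\delta=O(1/m^2)$, $\rho\ge1/\ln2$ and $\lambda\Phi(\rho)\le1/2$, then bagging attains this price.*
3. *If $\delta\ge2/m$, then $\pi(\lambda,\rho,\delta)=1/2$.*

**Proof:** For part 1, use Theorem 4.7 with $r=\lfloor am\rfloor$. Choose the constant $0<a<\rho-1$ so small that $\binom{m+r}{r}\le e^{Km/2}$ for large $m$, and ignore any spare examples. The uniform stability is $O(1/m)$, and the error changes by an exponentially small amount. Part 3 is Example 3.6.

In part 2, the upper bound follows from Theorem 4.6, and the statement about bagging follows from Remark 4.4.

For the lower bound, suppose that $\varepsilon$ is achievable with constant $C$. Fix $\rho'>\rho$, $0<\eta\le1/4$ and $\kappa\ge1$. Use the construction of Section 5 with

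$$b=\lceil\rho'm/\kappa\rceil,\qquad\beta=\min\{\lambda/m,\ 1/(2\theta)\}.$$

As $m\to\infty$, we have $N/m\to\rho'$, and so

$$\frac\theta m\to\int_0^{1-2\eta}\min\Big\{1-e^{-t/\rho'},\frac12\Big\}\,dt.$$

This limit is positive and at least $\Phi(\rho')-\eta$. In particular, $\eta\theta\ge2k$ for large $m$. Since $\theta$ and $b$ are of order $m$, and $\alpha$ tends to a positive constant, both $\delta_1$ and $\delta_2$ are exponentially small. Because $\ln(1/\delta)=o(m)$, the algorithm $\mathcal A$ is $(\lambda/m,\delta)$-stable for large $m$.

For $n=\lfloor\rho m\rfloor$, the variable $\mathrm{Bin}(n,1/b)$ has mean at most $\kappa\rho/\rho'$ and variance at most $\kappa$. By Chebyshev's inequality, it reaches $\kappa$ with probability at most $1/(\kappa(1-\rho/\rho')^2)$. Letting $m\to\infty$ in Theorem 5.5 gives

$$\varepsilon\ge\min\Big\{\frac12,\ \lambda\big(\Phi(\rho')-\eta\big)\Big\}-\frac{C\rho}{2\kappa(1-\rho/\rho')^2}.$$

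Now let $\kappa\to\infty$, then $\eta\to0$, and then $\rho'\to\rho$. ∎

With no extra data ($\rho=1$), we have $\lambda\Phi(1)=\lambda(\ln2)/2\approx0.347\lambda$, while bagging loses at most $\lambda/e\approx0.368\lambda$. For large $\rho$, we have $\Phi(\rho)\sim1/(2\rho)$. So in the regime of part 2, keeping the loss below a small $\varepsilon$ takes about $\lambda/(2\varepsilon)$ times as much data.

### 6.1 An exponential gap

If $\beta$ is allowed to be slightly larger than $1/m$, the same construction gives a much wider separation.

**Theorem 6.2** *Fix an integer $\kappa\ge3$, and let $L=L(m)\to\infty$ with $L\le\sqrt m$. For large $m$ there is an $(O(m^{-1+1/\kappa}),e^{-L})$-stable algorithm on $m$ examples whose error is $o(1)$, uniformly over a family of distributions. Any algorithm on $O(m)$ examples with uniform stability $o(1/L)$ has error at least $1/2-o(1)$ under some member of that family.*

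**Proof:** Take $\eta=1/4$, $b=\lceil am(m/L)^{1/\kappa}\rceil$ and $\beta=1/(2\theta)$, where $a>0$ is a small constant depending on $\kappa$. Since $b/m\to\infty$, we have $\theta\sim m^2/(8\kappa b)$. Hence $\beta=O(m^{-1+1/\kappa})$, and $\eta\theta\ge2k$ for large $m$.

The quantity $\theta^2/m$ is of order $m(L/m)^{2/\kappa}$, which is at least $Lm^{1/6}$. So $\delta_1\le e^{-2L}$ for large $m$. Also,

$$b\,\alpha^k\sim b\Big(\frac{m}{16kb}\Big)^k\sim(16k)^{-k}a^{-\kappa}L,$$

so $\delta_2\le e^{-2L}$ for large $m$ if $a$ is small enough. Thus $\delta_0\le e^{-L}$.

Finally, for $n=O(m)$ we have $n\Pr(\mathrm{Bin}(n,1/b)\ge\kappa)\le n(n/b)^\kappa=O(L)$. Both claims follow from Theorem 5.5, since $\beta\theta=1/2$. ∎

For example, take $\kappa=100$ and $L=\ln^2m$. We obtain a learning problem that can be solved with almost-everywhere stability $O(m^{-0.99})$ and superpolynomially small $\delta$. Yet with $O(m)$ examples and uniform stability $o(1/\ln^2m)$, no algorithm does asymptotically better than guessing.

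For $\ln^2m\le L\le\sqrt m$, the bound $1/L$ is tight up to a logarithm. Theorem 4.7 with $r=\lfloor L/(2\ln(2m))\rfloor$ reproduces any $(\beta,e^{-L})$-stable algorithm with probability $1-o(1)$, and it has uniform stability $2\beta+O((\ln m)/L)$.

## 7 Open questions

The first question concerns slower rates of stability. Theorem 4.3 shows that about $\beta m^2/\varepsilon$ examples suffice for any $\beta$, provided $\delta$ is small enough. How many are needed when $\beta=m^{-a}$ with $0<a<1$? Our results also leave open the window $\delta=a/m$ with $0<a<2$.

The second concerns restricted problems. The instances in Section 5 are very long. Is the price smaller when instances have short descriptions, or when the algorithm selects from a class of bounded VC dimension?

The third concerns computation. The bagged prediction can be approximated by sampling, but the boosters of Theorems 4.6 and 4.7 optimize over exponentially many subsets. When $\delta$ is exponentially small, can the price $0$ be attained with polynomially many calls to $\mathcal A$?
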